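# Noise Gives a Nearly Dimension-Free Error Bound for Anisotropic Total Variation in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inner loop of an inexact proximal gradient method converges linearly when the dual of the proximal problem satisfies an error bound. For anisotropic total variation on a square image with $n$ pixels, the error bound constant can be of order $1/n$ or smaller. We prove that noise removes almost all of this dependence on $n$.

Take any finite subgraph of $\mathbb Z^2$ with edge weights in $[0,1]$, and a proximal parameter $\lambda>0$. Let the data be an arbitrary image plus independent Gaussian noise of standard deviation $\sigma>0$. With probability at least $1-\beta$, the global error bound constant is at least $c\lambda/\log^2(2n/\beta)$. Here $c>0$ depends only on $\lambda/\sigma$ and is not explicit. The order $\log^{-2}n$ is sharp for bounded images on square grids with unit weights.

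In dimension $d\ge3$ the same lower bound holds for strong noise. For weak noise on a blank cube with unit weights, the constant is $\mathcal O(n^{-2/d}\log^2 n)$ with probability close to one.

The main tool is exponential decay of boundary influence in the Gaussian random field Ising model on $\mathbb Z^2$ at zero temperature. We prove it uniformly over all deterministic external fields and all ferromagnetic nearest-neighbour couplings below a fixed bound.

**2020 Mathematics Subject Classification:** Primary 90C25, 90C31, 82B44; Secondary 60K35, 94A08. **Keywords:** error bound, inexact proximal point, total variation, smoothed analysis, random field Ising model.

## 1 Introduction

**Notations.** Lattice points are called sites, and paths join nearest neighbours. For a set $U$ of sites, $\#U$ is its cardinality and $\operatorname{bd}U$ is the set of sites outside $U$ with a neighbour in $U$. The closed Euclidean ball is $B(z,r)$. A region used as a set of sites stands for the sites in it. Lebesgue measure is $|\cdot|$, and $\operatorname{dist}(v|S)$ is the distance from $v$ to $S$. The constants $c,C>0$ may change from line to line.

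### 1.1 The proximal problem and its error bound constant

**Assumption 1.1 (weighted anisotropic total variation)** We are given the following.

(i) A finite subgraph of $\mathbb Z^d$ with vertex set $V$, $n$ sites, $m\ge1$ edges, and signed incidence matrix $A\in\mathbb R^{m\times n}$.

(ii) Weights $w_e\in[0,1]$. We put $\omega(z):=\sum_e w_e|z_e|$ and $g:=\omega\circ A$.

(iii) A parameter $\lambda>0$. We put $\tau:=4d\lambda$, so $\tau\ge\lambda\|A\|^2$.

The conjugate $\omega^\star$ is the indicator of the box $\mathcal B:=\prod_e[-w_e,w_e]$. For $y\in\mathbb R^n$, the proximal problem and its dual have the objectives
$$\Phi_\lambda(u):=\omega(Au)+\frac1{2\lambda}\|u-y\|^2,\qquad \Psi_\lambda(v):=\frac1{2\lambda}\|\lambda A^\top v-y\|^2+\omega^\star(v)-\frac1{2\lambda}\|y\|^2 .$$
Let $\bar u:=\operatorname{prox}_{\lambda g}(y)$ and $S:=\operatorname{argmin}\Psi_\lambda$. The two minimum values sum to zero, and every $\bar v\in S$ satisfies
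$$\bar u=y-\lambda A^\top\bar v,\qquad \bar v_e=w_e\operatorname{sign}(A\bar u)_e\ \text{ whenever }(A\bar u)_e\neq0. \tag{1.1}$$

**Definition 1.2 (error bound constant)** *Let $Tv$ be the projection of $v+\tau^{-1}A(y-\lambda A^\top v)$ onto $\mathcal B$. The error bound constant at $y$ is*
$$\gamma(y):=\inf_{v\in\mathbb R^m\setminus S}\frac{\tau\|v-Tv\|}{\operatorname{dist}(v|S)} .$$

**Fact 1.3 (standard estimates)** *For $v\in\mathbb R^m$ the following hold.*

(i) [8, Lemma 2.3] $\Psi_\lambda(Tv)-\min\Psi_\lambda\le\frac\tau2\big(\operatorname{dist}(v|S)^2-\operatorname{dist}(Tv|S)^2\big)$.

(ii) [8, Theorem 4.4] *After $k$ steps of FISTA started at $v$, the dual suboptimality is at most $2\tau\operatorname{dist}(v|S)^2/k^2$.*

(iii) [13, Corollary 3.6] $\Psi_\lambda(v)-\min\Psi_\lambda\ge\frac14\gamma(y)\operatorname{dist}(v|S)^2$.

(iv) [22, Proposition 2.3] *If $z=y-\lambda A^\top v$ and $\Phi_\lambda(z)+\Psi_\lambda(v)\le\epsilon$, then $\lambda^{-1}(y-z)$ is an $\epsilon$-subgradient of $g$ at $z$. This is written $z\approx_\epsilon\operatorname{prox}_{\lambda g}(y)$.*

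Suppose $\gamma(y)\ge\gamma_0>0$. By (i)–(iii),
$$\begin{gathered}\text{one step of }T\text{ divides }\operatorname{dist}(\cdot|S)^2\text{ by at least }1+\gamma_0/(2\tau),\\ \big\lceil\sqrt{32\tau/\gamma_0}\,\big\rceil\text{ steps of FISTA at least halve }\operatorname{dist}(\cdot|S).\end{gathered} \tag{1.2}$$

**Remark 1.4** On a square grid with unit weights, $\gamma(0)\le\pi^2\lambda/n$. To see this, take $v=Au$, where $u$ is a small eigenvector of $A^\top A$ for its least positive eigenvalue. So no bound valid for all data can avoid a polynomial loss in $n$.

**Assumption 1.5 (noisy data)** The data is $y=x^\circ+\sigma\xi$, where $x^\circ\in\mathbb R^n$ is arbitrary, $\sigma>0$, and the $\xi_i$ are independent standard Gaussians.

### 1.2 Level sets and ground states

Give the weight zero to lattice edges outside the graph.

**Definition 1.6 (ground states and disagreement)** *Let $h$ be a real function on the sites, called the field, and let $U$ be finite. For a set $X$ of sites put*
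$$H_U(X):=\sum_{i\in X\cap U}h_i-\lambda\sum\{w_e: e\text{ meets }U\text{ and has exactly one end in }X\}.$$
*We call $X$ a ground state on $U$ if it maximizes $H_U$ among the sets that agree with it outside $U$. Let $X_U^+$ be the largest ground state containing $U^c$, and $X_U^-$ the smallest one disjoint from $U^c$. The disagreement set is $D(U):=U\cap(X_U^+\setminus X_U^-)$.*

**Fact 1.7 (monotonicity)**

(i) *The sets $X_U^\pm$ exist and increase with $h$. Every ground state on $U$ lies between them.*

(ii) *If $U\subseteq U'$, then $D(U')\cap U\subseteq D(U)$. Equality holds if $\operatorname{bd}U\subseteq D(U')$.*

Item (i) is the usual consequence of the supermodularity of $H_U$. For (ii), note that $X^\pm_{U'}$ are ground states on $U$. In the equality case they have the same values on $\operatorname{bd}U$ as $X_U^\pm$.

**Fact 1.8 (level sets [9])** *For the field $y-t$, the sets $\{\bar u>t\}$ and $\{\bar u\ge t\}$ are the smallest and the largest maximizers of $H_V$ among subsets of $V$. Consequently, $\operatorname{prox}_{\lambda g}$ preserves order and is nonexpansive for $\|\cdot\|_\infty$.*

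Indeed, (1.1) gives $H_V(X)\le\sum_{i\in X}(\bar u_i-t)$, with equality for both level sets. The last assertion also uses that $\operatorname{prox}_{\lambda g}$ commutes with adding constants.

### 1.3 Literature reviews

The draft [7] builds on Villa et al. [22]. It derives a linear rate for the inner loop from an error bound, expresses the constant through a Hoffman constant, and observes that this is hard to estimate. Li and Wang [19] obtain the total complexity $\mathcal O(\varepsilon^{-1/2}\log(1/\varepsilon))$ for conic polyhedral $\omega$, where the hidden factor depends on such a constant.

Error bounds and Hoffman constants for related problems are studied in [10, 17]. Polynomial worst-case rates for related submodular problems appear in [21]. The smoothed analyses [6, 14] give condition numbers polynomial in the dimension. Middleton [20] observed numerically that maximum flow algorithms slow down near the phase transition of the random field Ising model.

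Definition 1.6 describes that model at zero temperature. In the plane, boundary influence tends to zero by Aizenman and Wehr [4], and does so polynomially fast by Aizenman and Peled [3]. Exponential decay is due to Ding and Xia [11]; see also Aizenman, Harel and Peled [2]. These theorems assume constant couplings and a constant mean field, which corresponds to a blank image. The proofs of exponential decay use the symmetries of the lattice and the tortuosity theorem of [1]. For $d\ge3$ and weak noise, boundary influence persists [12, 18].

We borrow several ideas. Lemmas 2.3 and 2.4(ii) are variants of the surface tension estimates in [2, 3]. Circuits of disagreement are played against such estimates in [11]. Attaching a space of directions to a measure carried by curves is familiar from [5], and one step uses the argument of Fuglede's lemma [16].

### 1.4 Contributions

(i) For $d=2$, every image, all admissible weights and every $\sigma>0$, we prove $\gamma(y)\ge c\lambda/\log^2n$ with high probability, where $c=c(\lambda/\sigma)$ (Theorem 3.4). The order is sharp for bounded images on square grids with unit weights (Proposition 3.5).

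(ii) For $d\ge3$ we show that this bound holds for strong noise and can fail by a power of $n$ for weak noise (Theorem 3.7).

(iii) We extend the zero temperature theorem of [2, 11] to arbitrary mean fields and couplings in $[0,\lambda]$ (Corollary 2.10). To our knowledge this is new. The proof replaces symmetry and tortuosity by predictable perturbations and a stream function.

The constant in (i) comes from a compactness argument and is not explicit. We do not treat isotropic total variation. The complexity bounds of Section 4 cover denoising and outer loops that add fresh noise. They do not cover a deterministic outer loop with a general smooth term.

## 2 Uniform decay of boundary influence in the plane

**Assumption 2.1 (random field)** Let $d=2$. Every edge of $\mathbb Z^2$ has a weight in $[0,1]$. The field is $h=h^\circ+\sigma\xi$, where $h^\circ$ is arbitrary and deterministic and the $\xi_i$ are independent standard Gaussians.

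Put $D_r:=\{i: i\in D(B(i,r))\}$. By Fact 1.7, $D_r$ decreases in $r$, and for $i\in U$,
$$\big(i\in D_r,\ U\subseteq B(i,r)\big)\Rightarrow i\in D(U),\qquad \big(i\in D(U),\ B(i,r)\subseteq U\big)\Rightarrow i\in D_r. \tag{2.1}$$

**Theorem 2.2 (decay faster than every power)** *Under Assumption 2.1, for every $\alpha>0$ there is $C=C(\alpha,\lambda/\sigma)$ such that $\mathbb P(i\in D_r)\le Cr^{-\alpha}$ for all sites $i$ and all $r\ge1$.*

The proof is by contradiction. If the decay is slow, paths of disagreement have a scaling limit carried by Lipschitz curves. We show that at almost every point these curves can follow only one line. They are therefore confined to the level sets of a continuous function. Thin bands between level sets have small area, and this contradicts a Gaussian estimate, which we prove first.

### 2.1 Two Gaussian estimates

Let $U$ be finite and $Q\cup\operatorname{bd}Q\subseteq U$. Let $k(Q,U)$ be the largest number of vertex-disjoint paths in $D(U\setminus Q)$ from $\operatorname{bd}Q$ to sites adjacent to $U^c$. It depends only on the field outside $Q$. Put
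$$\Gamma(h):=H_U(X_U^+)-H_U(X_U^-).$$
This function is Lipschitz and piecewise affine, and $\partial\Gamma/\partial h_i=\mathbf 1\{i\in D(U)\}$ almost everywhere.

**Lemma 2.3 (oscillation bound)** *If $h=h'$ outside $Q$, then $|\Gamma(h)-\Gamma(h')|\le8\lambda k(Q,U)$.*

*Proof.* By Menger's theorem, some set $Z$ of $k(Q,U)$ sites meets all the paths in question. Let $W$ consist of $Q$ and the sites reachable from $\operatorname{bd}Q$ by paths in $D(U\setminus Q)\setminus Z$. No site of $W$ is adjacent to $U^c$.

Let $X=X_U^+(h)$ and $X'=X_U^-(h')$. Both are ground states on $U\setminus Q$, so there they differ only on $D(U\setminus Q)$. Exchange their parts outside $W$. This produces competitors for $X_U^-(h)$ and $X_U^+(h')$, and it preserves the sum of the field terms.

An edge term changes only if the edge joins $W$ to a site outside $W$ at which $X$ and $X'$ differ. That site lies in $Z$. There are at most $4\#Z$ such edges, and each costs at most $2\lambda$. Hence $\Gamma(h)-\Gamma(h')\le8\lambda\#Z$, and symmetry finishes the proof. ■

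Call a bounded random family $\psi=(\psi_i)_{i\in Q}\ge0$ *predictable* if $Q$ has a deterministic linear order in which each $\psi_i$ is a function of the $\xi_{i'}$ with $i'\in Q$ preceding $i$.

**Lemma 2.4 (Gaussian estimates)** *Write $k=k(Q,U)$.*

(i) *For predictable $\psi$,*
$$\mathbb E\sum_{i\in D(U)\cap Q}\psi_i\le\frac{4\lambda}\sigma\big(\mathbb E\|\psi\|^2\big)^{1/2}\,\mathbb Ek .$$

(ii) *Let $b>0$ and condition on the field outside $Q$. The probability that $\#(D(U)\cap Q)<b$ is at least the probability that a standard Gaussian exceeds $4\lambda k\sqrt{\#Q}/(\sigma b)$ in absolute value.*

*Proof.* The sum $L:=\sum_i\psi_i\xi_i$ has martingale differences as its terms, so $\mathbb EL=0$ and $\mathbb EL^2=\mathbb E\|\psi\|^2$. It is independent of the field outside $Q$. By Lemma 2.3, some function $\Gamma_0$ of that outside field satisfies $|\Gamma-\Gamma_0|\le4\lambda k$. Then
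$$\sigma\,\mathbb E\sum_{i\in D(U)\cap Q}\psi_i\underset{(1)}=\mathbb E[L\Gamma]=\mathbb E[L(\Gamma-\Gamma_0)]\le4\lambda\,\mathbb E|L|\,\mathbb Ek .$$
At (1) we integrated by parts, using that $\psi_i$ does not depend on $\xi_i$. This proves (i).

For (ii), let $s$ be the average of $h$ over $Q$, and condition also on $(h_i-s)_{i\in Q}$. Then $s$ is Gaussian with variance $\sigma^2/\#Q$, and $d\Gamma/ds=\#(D(U)\cap Q)$ almost everywhere. By Lemma 2.3, this derivative is at least $b$ only on a set of length at most $8\lambda k/b$. Among sets of that length, the interval centred at the mean has the largest Gaussian measure. ■

### 2.2 The scaling limit

By homogeneity we may fix $\lambda$ and $\sigma$. Until the end of Section 2.4, suppose that Theorem 2.2 fails for some $\alpha$.

Let $M(r)$ be the supremum of $\mathbb E\#(D_r\cap B(0,r))$ over all weights and mean fields. Then $r^\alpha M(r)$ is unbounded over the powers of two. Choose powers of two $R\to\infty$ at which it exceeds all its earlier values. Thus $M(2^{-j}R)\le2^{j\alpha}M(R)$ whenever $1\le 2^j\le R$. For each $R$, choose weights and a mean field that achieve at least half of $M:=M(R)$.

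Now shrink the lattice to $R^{-1}\mathbb Z^2$ and measure all radii in the new unit. For each rational $\rho>0$, the measures $M^{-1}\sum_i\mathbb P(i\in D_\rho)\delta_i$ are locally bounded, uniformly in $R$. Along a subsequence they all converge vaguely to measures $\nu_\rho$, and
$$\nu_1(B(0,1))\ge1/2. \tag{2.2}$$
Statements about the lattice below are for sufficiently large $R$.

Let $r$ be rational, $Q\subseteq B(z,5r/4)$ and $U=B(z,4r)$. Before it first leaves $B(z,3r)$, each path counted by $k(Q,U)$ visits at least $rR/2$ sites at distance at least $2r$ from $z$. By (2.1) these sites lie in $D_{r/2}$. Therefore
$$k(Q,U)\le\frac2{rR}\,\#\big(D_{r/2}\cap B(z,3r)\big). \tag{2.3}$$
If $6r\le\rho$, then $D_\rho\cap Q\subseteq D(U)$. So Lemma 2.4(i) gives, for predictable $\psi$ on $Q=B(z,r)$,
$$M^{-1}\,\mathbb E\sum_{i\in D_\rho\cap Q}\psi_i\le C_r\big(R^{-2}\,\mathbb E\|\psi\|^2\big)^{1/2}. \tag{2.4}$$
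Taking $\psi$ deterministic and continuous shows that **$\nu_\rho$ has a density $p_\rho\in L^2_{\rm loc}(\mathbb R^2)$.**

We next define local events that record a straight path of disagreement behind a point.

**Definition 2.5 (tests and sure directions)** *Let $\theta$ be a unit vector parallel to a rational vector, and let $\eta\in(0,10^{-3})$ and $a>0$ be rational. For $j\ge1$ write $\ell=\ell_j:=2^{-j}$. Given $x\in\mathbb R^2$, obtain $z$ by rounding the coordinates of $x-20\ell\theta$ down to multiples of $\eta\ell/10$. The test $\mathcal E_j(x)$, with centre $z$, is the event that:*

(a) *$D_{4\ell}$ contains a path that stays within $\eta\ell$ of the segment $[z-\ell\theta,z+\ell\theta]$ and whose ends are within $\eta\ell$ of the two ends of the segment;*

(b) *$\#(D_\ell\cap B(z,\ell/10))\ge a\ell^2M$.*

*There are countably many tests. We pass to a subsequence along which all limits $q_j(x):=\lim_R\mathbb P(\mathcal E_j(x)^c)$ exist. Put*
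$$E(\theta,\eta):=\Big\{x:\ \sum_jq_j(x)<\infty\text{ for some }a\Big\}.$$
*A unit vector is sure at $x$ if, for every $\eta$, it is within $\eta$ of some $\theta$ with $x\in E(\theta,\eta)$.*

The test $\mathcal E_j(x)$ depends only on the field in $B(x-20\ell_j\theta,6\ell_j)$. For fixed $x$ and $\theta$, these balls are pairwise disjoint and lie in the half-plane $\{x':\langle x'-x,\theta\rangle<0\}$.

**Definition 2.6 (flow)** *Fix a rational $\rho>0$ and a bounded region. For each $R$, let $\mathcal P_R$ be a random family of vertex-disjoint simple paths in $D_\rho$, lying in that region and having diameter at least $\rho$. Parametrize each path on $[0,1]$ at constant speed, and put*
$$\pi^R:=\frac RM\,\mathbb E\sum_{\zeta\in\mathcal P_R}\delta_\zeta .$$
*A flow is any subsequential weak limit $\pi$ of such measures on $C([0,1];\mathbb R^2)$.*

The $\pi^R$-integral of the length is bounded, and each length is at least $\rho$. So the $\pi^R$ have bounded mass and are tight by the Arzelà–Ascoli theorem. Every flow is carried by Lipschitz curves. Lower semicontinuity of weighted length gives
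$$\iint\phi(\zeta(t))\|\zeta'(t)\|\,dt\,d\pi\le\int\phi\,p_\rho\,dx \tag{2.5}$$
for continuous $\phi\ge0$, and hence for Borel $\phi\ge0$.

Let $\hat\zeta(t)$ be the site of the path nearest to $\zeta(t)$. A path spends time at most $1/(\rho R)$ at each site. Thus every random set $Y$ of sites satisfies
$$\frac RM\,\mathbb E\sum_{\zeta\in\mathcal P_R}\big|\{t:\hat\zeta(t)\in Y\}\big|\le\frac{\mathbb E\#(D_\rho\cap Y)}{\rho M}. \tag{2.6}$$
The same bound holds with nonnegative weights on the sites.

### 2.3 The directions of a flow

**Lemma 2.7 (tangents are sure)** *Let $\pi$ be a flow. For $\pi\otimes dt$-almost every $(\zeta,t)$ with $\zeta'(t)\ne0$, the unit tangent is sure at $\zeta(t)$.*

*Proof.* Fix $\eta$, a nonzero rational vector $b$, and $\theta=b/\|b\|$. Fix a rational ball $Q=B(z_0,r)$ with $6r\le\rho$, and an index $j_0$ with $52\ell_{j_0}\le r$. For $j_0\le J\le\infty$, let $O_J$ be the set of $(\zeta,t)$ such that $t>21\ell_{j_0}/\|b\|$ and
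$$\big\|\zeta(t-s/\|b\|)-\zeta(t)+s\theta\big\|<\eta\ell_j/2\qquad(0\le s\le21\ell_j,\ \ j_0\le j\le J).$$
This set is open when $J$ is finite.

If $t>0$ and $\|\zeta'(t)-b\|<\eta\|b\|/100$, then $(\zeta,t)\in O_\infty$ for large $j_0$, and $\theta$ is within $\eta$ of the unit tangent. There are countably many choices of the parameters. It therefore suffices to show that $O_\infty\cap\{\zeta(t)\in Z\}$ is null for every compact $Z\subseteq B(z_0,r/4)\setminus E(\theta,\eta)$.

Fix $a$ and a finite $J$. Suppose $\zeta\in\mathcal P_R$ and $(\zeta,t)\in O_J$. Since $D_\rho\subseteq D_{4\ell_j}$, part (a) of $\mathcal E_j(\hat\zeta(t))$ holds for all $j_0\le j\le J$.

*Part (b) rarely fails.* Let $Y$ be the set of sites $i$ in the bounded region such that
$$\#(D_\rho\cap B(i,s))\le400as^2M\quad\text{for some }0<s\le1 .$$
The Besicovitch covering theorem gives $\#(D_\rho\cap Y)\le CaM$.

If (b) fails at the scale $\ell=\ell_j$, every site of $\zeta$ within $\ell/20$ of the centre of the test lies in $Y$. Then $\hat\zeta$ lies in $Y$ during at least $1/420$ of the interval $[t-21\ell/\|b\|,t]$. Apply the Hardy–Littlewood maximal inequality on each path, and then (2.6). The pairs $(\zeta,t)\in O_J$ for which (b) fails at some scale have normalized expected measure at most $Ca$. Here $C$ is independent of $a$, $J$ and $R$.

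*The remaining pairs lie over a predictable set.* Let $\phi:\mathbb R^2\to[0,1]$ be continuous and supported in $B(z_0,r/2)$. Put
$$\psi_i:=\phi(i)\prod_{j=j_0}^J\mathbf 1_{\mathcal E_j(i)} .$$
Ordering $Q$ by $\langle\cdot,\theta\rangle$ shows that $\psi$ is predictable. For each $i$ the factors are independent. Hence
$$\iint_{O_J}\phi(\zeta(t))\,dt\,d\pi\underset{(1)}\le\limsup_R\frac1{\rho M}\,\mathbb E\sum_{i\in D_\rho\cap Q}\psi_i+Ca\underset{(2)}\le C\Big(\int\phi^2\prod_{j=j_0}^J(1-q_j)\,dx\Big)^{1/2}+Ca .$$
At (1) we used that $O_J$ is open, together with (2.6). At (2) we used (2.4).

Let $J\to\infty$. The infinite product vanishes on $Z$, because $\sum_jq_j=\infty$ there. Now let $\phi$ decrease to $\mathbf 1_Z$, and finally let $a\to0$. ■

**Lemma 2.8 (sure directions are parallel)** *At Lebesgue-almost every point, any two sure directions are parallel.*

*Proof.* By countability, it suffices to show that $E(\theta,\eta)\cap E(\theta',\eta)$ is null whenever $|\det(\theta,\theta')|\ge200\eta$. Suppose it is not. Let $q_j$ now denote the sum of the limiting failure probabilities for the two directions. For some $a$, the series $\sum_jq_j$ is bounded on a bounded set $F$ of positive measure. Put
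$$\bar q_j(x):=\ell_j^{-2}\int_{F\cap B(x,22\ell_j)}q_j .$$
By Fubini's theorem, $\sum_j\bar q_j(x)<\infty$ almost everywhere.

Let $x$ be a density point of $F$. For large $j$, the set $F$ covers at least half of every ball of radius $\eta\ell_j/2$ inside $B(x,22\ell_j)$. Averaging over such a ball gives the following property.

$(\ast)$ *For either direction and any $z^*\in B(x,\ell_j)$, some test of scale $\ell_j$ has its centre within $\eta\ell_j$ of $z^*$ and limiting failure probability at most $C_\eta\bar q_j(x)$.*

*Step 1: nested circuits.* Suppose $(\ast)$ holds for all $j\ge j_0$. Write $P(s):=\{x+t\theta+t'\theta':|t|,|t'|\le s\}$. At the scale $\ell_j$ choose four tests: two in direction $\theta$ near $x\pm\ell_j\theta'/2$, and two in direction $\theta'$ near $x\pm\ell_j\theta/2$.

In the coordinates $(t,t')$, their paths deviate from the ideal segments by at most $\ell_j/100$. If all four tests hold, planarity shows that these paths contain a circuit around $x$. The set $U_j$ of enclosed sites satisfies
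$$P(0.4\ell_j)\subseteq U_j,\qquad U_j\cup\operatorname{bd}U_j\subseteq P(0.6\ell_j),\qquad \operatorname{bd}U_j\subseteq D_{4\ell_j}.$$

Suppose this happens for all $j_0\le j\le J$, where $J>j_0$. For $j<J$, every $i\in\operatorname{bd}U_{j+1}$ satisfies $i\in U_j\subseteq B(i,4\ell_{j+1})$, so $i\in D(U_j)$ by (2.1). The equality case of Fact 1.7(ii) gives $D(U_{j+1})\subseteq D(U_j)$. Hence $D(U_J)\subseteq D(U_{j_0})$.

Put $\rho_0:=\eta\ell_{j_0}$. Two more uses of (2.1) give $D_{4\ell_J}\cap B(x,\eta\ell_J)\subseteq D(U_J)\subseteq D_{\rho_0}$. So for every $J>j_0$,
$$\limsup_R\mathbb P\big(D_{4\ell_J}\cap B(x,\eta\ell_J)\not\subseteq D_{\rho_0}\big)\le4C_\eta\sum_{j\ge j_0}\bar q_j(x). \tag{2.7}$$

*Step 2: a test that fails too often.* Let $N_0$ balls of radius $\eta/256$ cover the unit ball. Choose $j_0$ and $F'\subseteq F$ of positive measure so that, on $F'$, property $(\ast)$ holds for all $j\ge j_0$ and the right side of (2.7) is at most $1/(8N_0)$. Let $x$ be a density point of $F'$ that lies in $F'$ and is a Lebesgue point of $p_{\rho_0}$.

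Let $\ell=\ell_j$ be small and $J=j+7$. We can cover $B(x,\ell)$ by $N_0$ balls of radius $\eta\ell_J$ centred in $F'$. By (2.7), $D_{\ell/20}\cap B(x,\ell)\subseteq D_{\rho_0}$ with probability at least $3/4$. By Markov's inequality, $\#(D_{\rho_0}\cap B(x,\ell))\le C\ell^2M$ with probability at least $3/4$. Here $C$ does not depend on $j$.

By $(\ast)$, there is a test of scale $\ell$, with centre $z\in B(x,\eta\ell)$, whose limiting failure probability tends to zero as $j\to\infty$. Let $Q=B(z,\ell/10)$ and $U=B(z,4\ell/10)$. By (2.3), with probability at least $1/2$ we have $k(Q,U)\le C\ell M/R$.

Apply Lemma 2.4(ii) with $b=a\ell^2M$. On the event just described, $\sqrt{\#Q}\le\ell R$ gives
$$\frac{4\lambda k(Q,U)\sqrt{\#Q}}{\sigma b}\le\frac{4\lambda C}{\sigma a}.$$
Since $D_\ell\cap Q\subseteq D(U)$, part (b) of the test fails with probability bounded below independently of $j$. This is a contradiction. ■

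### 2.4 Proof of Theorem 2.2

*Proof. Step 1: a nonzero flow.* By (2.2), some open ball of radius $1/8$ has positive $\nu_1$-measure. Let $Q$ be this ball and $U$ the concentric ball of radius $1/2$. Lemma 2.4(i) with $\psi=1$ gives $\liminf_R(R/M)\,\mathbb Ek(Q,U)>0$.

Each path counted by $k(Q,U)$ has a piece in $D_{1/16}$ along which one coordinate changes by more than $1/16$. This piece crosses one of finitely many coordinate strips of width $\rho_1:=1/32$ whose sides are lattice lines.

After passing to a subsequence, one strip is crossed by a positive proportion of the paths, in expectation. We may suppose that it is vertical. Keep one subpath from each of these paths, running from left to right and meeting the sides only at its ends. The subpaths give a flow $\pi_1\ne0$ in $D_{\rho_1}$.

*Step 2: its stream function.* Let $\Omega$ be an open rectangle that spans the strip and extends well above and below all these curves. Close each curve along the two sides and the bottom of $\Omega$, and let $W_\zeta$ be the winding number of the closed curve. Each closed curve is a uniform limit of Jordan curves. So, with a suitable sign convention, $W_\zeta\in\{0,1\}$ off the curve. Put
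$$\chi(x):=\int W_\zeta(x)\,d\pi_1(\zeta),\qquad x\in\Omega .$$

A curve through $x$ has length at least $s$ in $B(x,s)$ for small $s$. By (2.5) and the Cauchy–Schwarz inequality,
$$s\,\pi_1\{\zeta\ni x\}\le\int_{B(x,s)}p_{\rho_1}=o(s).$$
Thus $\pi_1\{\zeta\ni x\}=0$, and $\chi$ is continuous by dominated convergence. It is positive near the bottom of $\Omega$ and zero near the top.

By Green's formula, $\nabla\chi$ is the vector measure $\iint\zeta'(t)\,\delta_{\zeta(t)}\,dt\,d\pi_1$ rotated by a right angle. So (2.5) gives $\|\nabla\chi\|\le p_{\rho_1}$ and $\chi\in W^{1,2}(\Omega)$. By Lemmas 2.7 and 2.8, at almost every $x$ the vector $\nabla\chi(x)$ is orthogonal to all sure directions.

*Step 3: every flow preserves $\chi$.* Let $\pi$ be a flow, in some $D_\rho$, whose curves lie in a compact set $K\subset\Omega$. By (2.5), Lebesgue null sets carry none of its length. So Lemma 2.7 gives $\langle\nabla\chi(\zeta),\zeta'\rangle=0$ almost everywhere. For mollifications $\chi_s$ of $\chi$, it follows that
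$$\int\big|\chi_s(\zeta(1))-\chi_s(\zeta(0))\big|\,d\pi\le\int_K\|\nabla\chi_s-\nabla\chi\|\,p_\rho\,dx .$$
The right side tends to zero, since $p_\rho\in L^2(K)$ and $\nabla\chi_s\to\nabla\chi$ in $L^2(K)$. Hence $\chi(\zeta(1))=\chi(\zeta(0))$ for $\pi$-almost every $\zeta$.

*Step 4: thin bands.* Since $\chi$ is not constant, we can choose $z$ and a rational $r\le\rho_1/6$ with $B(z,5r)\subset\Omega$ and $\int_{B(z,r)}\|\nabla\chi\|>0$. For $\kappa>0$ and an interval $I=[l\kappa,(l+1)\kappa]$ with $l\in\mathbb Z$, put
$$K_I:=B(z,r)\cap\chi^{-1}(I),\qquad L_I:=\{x\in B(z,3r):\operatorname{dist}(\chi(x)|I)\le4\kappa\},$$
$$Q:=\{x:\|x-z\|<5r/4,\ \operatorname{dist}(\chi(x)|I)<\kappa\},\qquad U:=B(z,4r).$$
Follow each path counted by $k(Q,U)$ up to its last site before it first leaves $B(z,3r)$. There are two cases.

- The path stays in $L_I$. As in (2.3), it then has at least $rR/2$ sites in $D_{r/2}\cap L_I$.
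- The path leaves $L_I$. It then has a subpath on which $\operatorname{dist}(\chi|I)\ge2\kappa$ and whose end values of $\chi$ differ by at least $\kappa$.

Consider the second case. By uniform continuity, there is a fixed rational $\rho>0$ such that these subpaths have diameter at least $\rho$ and stay farther than $\rho$ from $Q\cup U^c$. So they lie in $D_\rho$. By Step 3, every flow obtained from them is zero. Their expected number is therefore $o(M/R)$.

It follows that $\limsup_R(R/M)\,\mathbb Ek(Q,U)\le(2/r)\nu_{r/2}(L_I)$. Apply Lemma 2.4(i) with continuous functions $\psi$, supported in $Q$, that decrease to $\mathbf 1_{K_I}$. Since $D_{\rho_1}\cap Q\subseteq D(U)$, we get
$$\int_{K_I}\|\nabla\chi\|\le\nu_{\rho_1}(K_I)\le\frac{8\lambda}{\sigma r}\,|K_I|^{1/2}\,\nu_{r/2}(L_I). \tag{2.8}$$

Fix $s>0$. Each point lies in at most ten of the sets $L_I$. By (2.8), the intervals with $|K_I|\le s$ contribute at most $C\sqrt s$ to $\int_{B(z,r)}\|\nabla\chi\|$, where $C$ is independent of $\kappa$ and $s$.

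There are at most $2|B(z,r)|/s$ other intervals. A Sobolev function has zero gradient almost everywhere on each level set, so the image of the measure $\|\nabla\chi\|\,dx$ under $\chi$ has no atoms. The contribution of these other intervals therefore vanishes as $\kappa\to0$. Letting $s\to0$ gives $\int_{B(z,r)}\|\nabla\chi\|=0$, a contradiction. ■

### 2.5 From polynomial to exponential decay

We return to the unscaled lattice.

**Lemma 2.9 (connected sets of rare sites)** *There is an absolute constant $\beta_0>0$ with the following property. Let $r\ge1$ be an integer. Suppose each site of $\mathbb Z^2$ is marked with probability at most $\beta_0/r^2$, according to the field within distance $4r$ of it. Then a given site lies in a connected set of at least $s$ marked sites with probability at most $e^{-s/r^2}$.*

*Proof.* Tile the lattice by $r\times r$ blocks. Each block contains a marked site with probability at most $\beta_0$. These events are independent for blocks whose indices are congruent modulo $10$.

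The event in question yields a connected set of $k=\lceil s/r^2\rceil$ blocks, each containing a marked site, that includes a given block. There are at most $16^k$ such sets. Each has at least $k/100$ blocks in one congruence class. Take $\beta_0=(16e)^{-100}$. ■

**Corollary 2.10 (uniform exponential decay)** *Under Assumption 2.1, $\mathbb P(i\in D_s)\le Ce^{-cs}$ for $s\ge1$, where $c,C>0$ depend only on $\lambda/\sigma$.*

*Proof.* Let $U=B(i,s)$. Almost surely, every component of $D(U)$ is adjacent to $U^c$. Otherwise $X_U^+$ and $X_U^-$ would agree on the boundary of some component. They would then have equal energy on that component, which has probability zero.

By (2.1), $i\in D_s$ thus forces a connected set of at least $s-r$ sites of $D_r$ containing $i$. Choose $r$ by Theorem 2.2 with $\alpha=3$, and apply Lemma 2.9. ■

## 3 The error bound for the proximal problem in the inner loop

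### 3.1 Small plateaus give an error bound

**Definition 3.1 ($\delta$-plateau)** *An edge $e$ is $\delta$-flat if $|(A\bar u)_e|\le\delta$. A $\delta$-plateau is a connected component of the graph on $V$ formed by the $\delta$-flat edges.*

**Proposition 3.2 (deterministic error bound)** *Under Assumption 1.1, suppose that $\delta>0$ and every $\delta$-plateau has at most $s$ sites. Then*
$$\gamma(y)\ge\frac{\min\{\lambda,\delta\}}{12d^2s^2}.$$

*Proof.* Let $v\in\mathcal B$, let $\bar v$ be its projection onto $S$, and put $\phi=v-\bar v$. Write $\phi=\phi'+\phi''$, where $\phi'$ is the part on the $\delta$-flat edges. Then
$$\Psi_\lambda(v)-\Psi_\lambda(\bar v)\underset{(1)}=\frac\lambda2\|A^\top\phi\|^2+\sum_e|(A\bar u)_e|\,|\phi_e|\underset{(2)}\ge\frac\lambda2\|A^\top\phi\|^2+\frac\delta2\|\phi''\|^2 .$$
At (1) we used (1.1), and at (2) that $|\phi_e|\le2$.

Orient each edge in the support of $\phi$ by the sign of $\phi_e$. There is no directed cycle. Otherwise, moving $\bar v$ slightly toward $v$ along that cycle would preserve $A^\top\bar v$, stay in $\mathcal B$, and reduce the distance to $v$.

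So on each plateau, $|\phi'_e|$ is at most half the $\ell^1$ norm of $A^\top\phi'$ over that plateau. A plateau has at most $s$ sites and $ds$ edges, whence
$$\|\phi'\|^2\le\frac{ds^2}4\|A^\top\phi'\|^2\le\frac{ds^2}2\|A^\top\phi\|^2+2d^2s^2\|\phi''\|^2 .$$
Together these estimates give $\Psi_\lambda-\min\Psi_\lambda\ge\mu\operatorname{dist}(\cdot|S)^2$ with $\mu:=\min\{\lambda,\delta\}/(6d^2s^2)$.

By Fact 1.3(i), $\operatorname{dist}(Tv|S)\le(1+2\mu/\tau)^{-1/2}\operatorname{dist}(v|S)$ for every $v\in\mathbb R^m$. We have $2\mu/\tau\le1$, and $1-(1+t)^{-1/2}\ge t/4$ on $[0,1]$. The triangle inequality now yields $\gamma(y)\ge\mu/2$. ■

### 3.2 Noise makes all plateaus small

**Theorem 3.3 (exponential tails for plateaus)** *Let $d=2$, and let Assumptions 1.1 and 1.5 hold. There are $c,C>0$, depending only on $\lambda/\sigma$, such that the $c\lambda$-plateau of any given site has at least $s$ sites with probability at most $Ce^{-cs}$.*

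*Proof.* By homogeneity, take $\lambda=1$. Extend $y$ to $\mathbb Z^2$ by independent Gaussians of variance $\sigma^2$, and put $\bar u_i=y_i$ outside $V$. For an integer $r\ge1$ define
$$u_i^\pm:=\sup\{t: i\in X^\pm_{B(i,r)}\text{ for the field }y-t\}.$$
These numbers depend only on the data in $B(i,r)$. By Facts 1.7 and 1.8, $u_i^-\le\bar u_i\le u_i^+$.

If $u_i^-<t<u_i^+$, then $i\in D_r$ for the field $y-t$, and this forces $|y_i-t|\le4$. Theorem 2.2 applies to every mean field $x^\circ-t$. With $\alpha=40$, and using $\min\{a,b\}\le\sqrt{ab}$, we get
$$\mathbb E(u_i^+-u_i^-)\le\int_{\mathbb R}\min\big\{Cr^{-40},\ \mathbb P(|y_i-t|\le4)\big\}\,dt\le Cr^{-20}. \tag{3.1}$$

Adding a constant to the data adds the same constant to $u_i^+$. So $u_i^+$ is the average of $y$ over $B(i,r)$ plus a variable independent of that average. Its density is therefore at most $3r/\sigma$.

Put $\delta=r^{-10}$. Mark $i$ if there is a site $i'$ with $2r<\|i-i'\|\le3r$ such that the intervals $[u_i^-,u_i^+]$ and $[u_{i'}^-,u_{i'}^+]$ are within $25r^2\delta$ of each other. In that case, either one of the intervals is longer than $r^{-8}$, or $|u_i^+-u_{i'}^+|\le26r^{-8}$.

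The variables $u_i^+$ and $u_{i'}^+$ are independent. By (3.1) and the density bound, the probability of a mark is at most
$$Cr^2\,(r^{-12}+r^{-7})\le Cr^{-5}.$$
Fix $r$, depending only on $\sigma$, so that Lemma 2.9 applies.

Let $i$ lie in a $\delta$-plateau with more than $25r^2$ sites. A simple path of flat edges leaves $B(i,2r)$ within $25r^2$ steps. Its first site $i'$ outside that ball satisfies $|\bar u_i-\bar u_{i'}|\le25r^2\delta$. So every site of this plateau is marked, and Lemma 2.9 finishes the proof. ■

**Theorem 3.4 (nearly dimension-free error bound)** *Let $d=2$, and let Assumptions 1.1 and 1.5 hold. There is $c=c(\lambda/\sigma)>0$ such that, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\gamma(y')\ge\frac{c\lambda}{\log^2(2n/\beta)}\qquad\text{for all }y'\text{ with }\|y'-y\|_\infty\le c\lambda .$$

*Proof.* Let $\delta$ be the threshold of Theorem 3.3. By a union bound, all $\delta$-plateaus for $y$ have at most $C\log(2n/\beta)$ sites, with probability at least $1-\beta$.

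If $\|y'-y\|_\infty\le\delta/4$, Fact 1.8 shows that every $\delta/2$-plateau for $y'$ lies in a $\delta$-plateau for $y$. Apply Proposition 3.2. ■

### 3.3 Sharpness

Let $\Lambda_N:=\{-N,\dots,N\}^d$, with all its edges.

**Proposition 3.5 (the logarithms are needed)** *Let $d\ge2$ and $V=\Lambda_N$, with unit weights. Let Assumption 1.5 hold with $\|x^\circ\|_\infty\le1$. Then $\gamma(y)\le C/\log^2n$ with probability tending to one as $N\to\infty$, where $C=C(d,\lambda,\sigma)$.*

*Proof.* Let $P$ be a straight segment of $\ell\ge2$ interior sites. Let $n_i$ count the neighbours of $i\in P$ outside $P$. Consider the event that $y\le-5d\lambda$ on $\operatorname{bd}P$, and that all partial sums of $y_i-\lambda n_i$ along $P$ lie in $[-\lambda/4,\lambda/4]$. Exposing the sites one at a time shows that it has probability at least $c^\ell$.

There are at least $cn/\ell$ segments for which these events are independent. If $\ell$ is a small enough multiple of $\log n$, one of them occurs with probability tending to one.

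On that event $y>0$ on $P$. Since $\|\bar u-y\|_\infty\le2d\lambda$, the solution jumps down across every edge leaving $P$. By (1.1), all dual solutions have the same saturated values on those edges.

Let $A_P$ be the incidence matrix of $P$. On the edges of $P$, a dual solution minimizes $\|\lambda A_P^\top v-(y_i-\lambda n_i)_{i\in P}\|^2$ over the box. This function is strictly convex. By the bound on the partial sums, its unconstrained minimizer has entries of size at most $1/2$.

Add to a dual solution a small eigenvector $\phi$ of $A_PA_P^\top$ for its least eigenvalue, which is at most $\pi^2/\ell^2$. The resulting $v$ has $\operatorname{dist}(v|S)\ge\|\phi\|$. Also $\tau(v-Tv)$ equals $\lambda A_PA_P^\top\phi$ on the edges of $P$ and vanishes elsewhere. Hence $\gamma(y)\le\pi^2\lambda/\ell^2$. ■

### 3.4 Higher dimensions

**Fact 3.6 (long range order [12, Theorem 1.1]; see also [18])** *Let $d\ge3$ and $\beta\in(0,1)$. There is $c_0=c_0(d,\beta)>0$ such that, with unit weights, field $h=\sigma\xi$ and $\sigma\le c_0\lambda$, we have $\mathbb P(0\in D(\Lambda_N))\ge1-\beta$ for every $N$.*

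**Theorem 3.7 (two regimes for $d\ge3$)** *Let $d\ge3$, and let Assumptions 1.1 and 1.5 hold. There is $C=C(d)$ such that the following hold for every $\beta\in(0,1)$.*

(i) *If $\sigma\ge C\lambda$, then $\gamma(y)\ge\lambda/(C\log^2(2n/\beta))$ with probability at least $1-\beta$.*

(ii) *If $\sigma\le c_0(d,\beta)\lambda$, $V=\Lambda_N$, the weights are one and $x^\circ=0$, then*
$$\liminf_{N\to\infty}\mathbb P\big(\gamma(y)\le C\lambda N^{-2}\log^2N\big)\ge1-\beta .$$

*Proof.* For (i), the data at the two ends of a $\lambda$-flat edge differ by at most $(4d+1)\lambda$. So a given tree with $s$ sites is $\lambda$-flat with probability at most $((4d+1)\lambda/\sigma)^{s-1}$. At most $(2d)^{2(s-1)}$ such trees contain a given site. Apply a union bound and Proposition 3.2.

For (ii), let $n_i$ count the neighbours of $i$ outside $\Lambda_N$. Let $u^\pm$ and $v^\pm$ be primal and dual solutions for the data $y_i\pm\lambda n_i$. This change of data has the same effect on the energy as the two boundary conditions. So by Fact 1.8, $0\in D(\Lambda_N)$ implies $u_0^-\le0\le u_0^+$.

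Suppose $\gamma(y)\ge\gamma_0:=C\lambda N^{-2}\log^2N$. Run $N-1$ steps of FISTA for the data $y$, starting at $v^\pm$ and restarting with the period in (1.2). For the modified data these iterates would be constant. The two data differ only on the outer layer, and each step carries this difference across one edge. So the coordinates on the edges at the origin do not change.

On the other hand, by (1.2) the final iterate is within $2\sqrt m\,2^{-\lfloor c\sqrt C\log N\rfloor}$ of $S$, where $c=c(d)$. For large $C$, (1.1) therefore gives $|u_0^\pm-\bar u_0|\le\lambda/n$. If also $0\in D(\Lambda_N)$, then $|u_0^+|\le2\lambda/n$.

As in the proof of Theorem 3.3, $u_0^+$ has density at most $\sqrt n/\sigma$. So the last event has probability tending to zero. Fact 3.6 completes the proof. ■

## 4 Total complexity

**Theorem 4.1 (inner loop complexity)** *Let $d=2$, let Assumptions 1.1 and 1.5 hold, and let $\beta\in(0,1)$. There is $C=C(\lambda/\sigma)$ such that the following holds with probability at least $1-\beta$. For every $\epsilon>0$ and every starting point in $\mathcal B$, the iteration $v\mapsto Tv$ reaches a duality gap of at most $\epsilon$ within*
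$$C\log^2(2n/\beta)\,\log(2+n\lambda/\epsilon)$$
*steps. The corresponding point $z=y-\lambda A^\top v$ satisfies $z\approx_\epsilon\operatorname{prox}_{\lambda g}(y)$. Restarted FISTA, with a period depending only on $\lambda/\sigma$, $n$ and $\beta$ and with one final step of $T$, needs only the first power of $\log(2n/\beta)$.*

*Proof.* Let $v\in\mathcal B$, $v^+=Tv$ and $z^+=y-\lambda A^\top v^+$. Every point of $\mathcal B$ has norm at most $\sqrt m$, and $\omega$ is $\sqrt m$-Lipschitz. Comparing $v^+$ with its nearest dual solution gives
$$\Phi_\lambda(z^+)-\min\Phi_\lambda\le2\tau\sqrt m\operatorname{dist}(v^+|S).$$
Adding Fact 1.3(i), and using $\operatorname{dist}(v^+|S)\le\operatorname{dist}(v|S)\le2\sqrt m$, we obtain
$$\Phi_\lambda(z^+)+\Psi_\lambda(v^+)\le3\tau\sqrt m\operatorname{dist}(v|S).$$
Since $m\le2n$, the claims follow from Theorem 3.4, (1.2) and Fact 1.3(iv). ■

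Each step uses $\mathcal O(n)$ operations, all between neighbouring pixels. So for fixed $\lambda/\sigma$, the plain dual iteration solves the planar denoising problem in nearly linear time with high probability, whatever the underlying image.

Because the mean is arbitrary, the result also applies inside outer loops that add noise, such as the inexact proximal Langevin method of [15].

**Corollary 4.2 (outer loops with fresh noise)** *Let $d=2$, let Assumption 1.1 hold, and let $f$ be differentiable. Consider $K$ outer steps*
$$x_k\approx_\epsilon\operatorname{prox}_{\lambda g}\big(y_k-\lambda\nabla f(y_k)+\sigma\xi^{(k)}\big),$$
*where $\sigma>0$, $y_k$ is any measurable function of the past, and $\xi^{(k)}$ is a standard Gaussian vector independent of the past. With probability at least $1-\beta$, the total number of inner steps of $T$, from any starting points in $\mathcal B$, is at most*
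$$C(\lambda/\sigma)\,K\log^2(2nK/\beta)\,\log(2+n\lambda/\epsilon).$$

*Proof.* Condition on the past, and apply Theorem 4.1 with $x^\circ=y_k-\lambda\nabla f(y_k)$ and failure probability $\beta/K$. Then take a union bound over $k$. ■
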